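# The limits of signed weights in the smoothed bootstrap for kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized smoothed bootstrap of Yi and Nishiyama simulates a higher order pilot kernel by giving signed weights to the resampled points. We determine how well such schemes can approximate the distribution of a kernel density estimator of order $L$. We work at one point, in Kolmogorov distance, with a bandwidth of the mean square optimal order. The weights and displacements are independent of the data and satisfy size conditions. Otherwise their joint law and the resample size $m\ge n$ are arbitrary. With unnormalized weights, no scheme improves on the worst-case order $n^{-2/(2L+5)}$ of the ordinary smoothed bootstrap, however smooth the density. With normalized weights, the best worst-case error over densities that are locally bounded below and have $L+L'$ bounded derivatives has exact order
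$$n^{-2/(2L+5)}(n/m)^{(2L+1)/(2L+5)}+n^{-L'/(2L+2L'+1)}+n^{-L/(2L+1)}.$$
Signed weights therefore improve the exponent only at the price of polynomial oversampling.

**Keywords:** kernel density estimation, smoothed bootstrap, higher order kernel, signed weights, lower bound.

## 1 Introduction

At its mean square optimal bandwidth, a kernel density estimator (KDE) has bias and standard deviation of the same order. A bootstrap approximation to its distribution has to reproduce both. The ordinary bootstrap misses the bias, which has led to undersmoothing and explicit bias correction [1, 3].

The smoothed bootstrap instead resamples from a pilot density estimate. For second order kernels, Cao [2] showed that it approximates the distribution of the KDE at the rate $n^{-2/9}$. The same order appears for independent data in the work of Kuffner, Lee and Young [7]. The bottleneck is the second order bias of the pilot, which suggests using a higher order pilot kernel. Higher order smoothing is known to help in other bootstrap problems [5]. Such a pilot may be negative, and Lee and Young [8] deal with this by a negativity correction and rejection sampling.

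Yi and Nishiyama [12] proposed a simpler device. They draw the smoothing noise $\varepsilon$ from a density $g$ chosen by the user, and weight the resulting point by $H(\varepsilon)/g(\varepsilon)$, where $H$ is the signed pilot kernel. The bootstrap mean then estimates the bias with the full accuracy of $H$. Their Appendix A shows that the bootstrap variance is multiplied by $\int H^2/g$ and contains a further positive smoothing term. It also identifies $g\propto|H|$ as the choice with the least inflation.

One might hope to remove these defects by letting $H$ and $g$ depend on $n$, by taking a larger resample, or by studentizing. We show how far this can go. Under the conditions of Section 2, the results are as follows.

- For the unnormalized estimator of [12], no choice of kernel, proposal and resample size beats the rate of a nonnegative second order pilot. Six fixed, locally polynomial densities suffice to show this.
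- For the normalized estimator of [12], we find the best possible error, up to constants, for every resample size $m\ge n$. Any improvement in rate requires $m/n\to\infty$, and also requires the second moment of the weights to diverge.
- Under two further conditions on the weights, the obstruction persists after studentization.

The cause is that a weight $W$ enters the bootstrap mean as $W$ but enters the variance as $W^2$. The variance is thus a density estimate with a nonnegative kernel, and it is accurate only if that kernel is narrow. This forces the signed kernel to be narrow too, which makes the bias estimate noisy.

The use of the test functions $1$ and $x^2$ goes back to Korovkin [6]; see [11] for a recent quantitative version for nearly positive kernels. Our passage from distributions to moments is in the spirit of the reversed Berry–Esseen inequality of Hall and Barbour [4]. The rates in [2, 7] concern particular schemes, and we know of no earlier lower bound that ranges over signed kernels, weights and resample sizes.

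Section 2 defines the schemes, Section 3 states and compares the results, and Section 4 concludes. Appendix A computes moments and Appendix B contains the proofs.

## 2 Kernel density estimation and weighted resampling

### 2.1 The estimator and its distribution

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and take the point of interest to be $0$. Write $K_h(u)=K(u/h)/h$ and $R(K)=\int K^2$.

**Assumption 1.** *$K$ is bounded, even, supported in $[-1,1]$ and of even order $L\ge2$. That is, $\int K=1$, $\int u^jK=0$ for $0<j<L$, and $\mu_L=\int u^LK\ne0$. The bandwidth is $h=h_0n^{-1/(2L+1)}$ for a fixed $h_0>0$.*

**Assumption 2.** *Fix an even $L'\ge4$ and $M\ge L!$. The density belongs to the class $\mathcal F$ of densities which, on $[-1,1]$, are at least $1/16$ and have continuous derivatives with $|f^{(j)}|\le M$ for $0\le j\le L+L'$.*

The target is the law of
$$T=\frac1\tau\Big\{\frac1n\sum_{i=1}^nK_h(X_i)-f(0)\Big\},\qquad \tau=(nh)^{-1/2}\asymp h^L\asymp n^{-L/(2L+1)}.$$
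Let $d$ denote the Kolmogorov distance between laws, and put $\rho_*=n^{-L'/(2L+2L'+1)}$. The following benchmark uses standard arguments and is proved in Appendix B.5.

**Proposition 1.** *Under Assumptions 1 and 2, every estimator $\hat G$ of the law of $T$ satisfies $\sup_{\mathcal F}E\,d(\hat G,T)\ge c\rho_*$. Drawing $n$ unweighted points directly from a corrected higher order pilot gives error at most $C(\rho_*+\tau)$. In particular, $\rho_*$ is the minimax rate when $L'\le L(2L+1)$.*

### 2.2 Weighted smoothed bootstrap

A *scheme* consists of an integer $m\ge n$ and a law for a real pair $(W,Z)$. Both may depend on $n$, but not on the data. Put $q=n/m$.

Draw $X_1^*,\dots,X_m^*$ from the empirical distribution and, independently, i.i.d. copies $(W_i,Z_i)$ of $(W,Z)$. Set
$$X_i^+=X_i^*+Z_i,\qquad \tilde f^+=\frac1m\sum_{i=1}^mW_iK_h(X_i^+),\qquad \delta=\frac1m\sum_{i=1}^mW_i .$$

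**Assumption 3.** *For a fixed constant $A$:*

*(i) $EW=1$, $E|W|\le A$ and $|Z|\le1/2$;*

*(ii) the signed measure $E[W1\{Z\in\cdot\}]$ has a density $H_n$ with $|H_n|\le A/h$;*

*(iii) $qEW^2\le A$ and $q|W|\le A/\tau$.*

The bootstrap counterpart of $f(0)$ is the pilot estimate $\hat f_H=n^{-1}\sum_iH_n(-X_i)$. The unnormalized and normalized bootstrap versions of $T$ are
$$T_U^+=\frac{\tilde f^+-\hat f_H}{\tau},\qquad T_N^+=\frac{\tilde f^+/\delta-\hat f_H}{\tau}.$$
A statistic with a zero denominator is set to zero. The errors are
$$\mathcal E_U(f)=E_f\,d(T_U^+,T),\qquad \mathcal E_N(f)=E_f\,d(T_N^+,T),$$
where the bootstrap laws are conditional on the data.

**Remark 1.** The two estimators in [12, Section 3.1] correspond to $m=n$, $Z=b\varepsilon$ and $W=H(\varepsilon)/g(\varepsilon)$ with $\varepsilon\sim g$. We may reset $Z$ to $0$ when $W=0$. Then $H_n=H_b=H(\cdot/b)/b$ and $EW^2=\int H^2/g$. Assumption 3 holds for every fixed, bounded, compactly supported $H$ with $|H|\le Cg$, provided $b\to0$ and $b\gtrsim h$.

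**Remark 2.** Assumption 3 also allows asymmetric and multiscale kernels, randomized weights, and weights that grow with $n$. Condition (iii) keeps the bootstrap variance of order at most one, and keeps the contribution of a single draw to $\tilde f^+/\tau$ bounded.

Throughout, $c,C>0$ depend only on $K,h_0,L',M,A$, and on the fixed pilot kernel when one is named. All statements hold for $n\ge n_0$, where $n_0$ depends on the same quantities. In particular, they are uniform in $m$ and in the scheme.

## 3 Main results

Define
$$\rho(m)=n^{-2/(2L+5)}\,(n/m)^{(2L+1)/(2L+5)}.$$

### 3.1 Lower bounds for every scheme

Let
$$p_1(x)=2+x^L,\qquad p_2(x)=2-x^L,\qquad p_3(x)=2+x^2+x^L .$$
Fix any six densities which equal $\theta p_j$ on $[-1,1]$, for $\theta\in\{1/16,1/8\}$ and $j=1,2,3$. Call this set $\mathcal F_0$. It is contained in $\mathcal F$ for every $L'$.

**Theorem 1.** *Under Assumptions 1 and 3,*
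$$\max_{\mathcal F_0}\mathcal E_N\ \ge\ c\big\{\rho(m)+\tau+|qEW^2-1|\big\},\tag{1}$$
$$\max_{\mathcal F_0}\mathcal E_U\ \ge\ c\big\{n^{-2/(2L+5)}+(1-q)h+|qEW^2-1|\big\}.\tag{2}$$

**Corollary 1.** *Under the same assumptions, for every resample size,*
$$\max_{\mathcal F_0}\mathcal E_N\ge c\,n^{-2/(2L+5)}(EW^2)^{-(2L+1)/(2L+5)}.$$
*If $\int|H_n|\ge w$ for a fixed $w>1$, then $\max_{\mathcal F_0}\mathcal E_U\ge c_w\,n^{-1/(2L+1)}$.*

Both are proved in Appendix B.2.

We next consider studentization. Divide each of $T$, $T_U^+$ and $T_N^+$ by its standard error $\{\sum_i(\zeta_i-\bar\zeta)^2\}^{1/2}$, where $\zeta_i$ is respectively
$$\frac{K_h(X_i)}{n\tau},\qquad \frac{W_iK_h(X_i^+)}{m\tau},\qquad \frac{W_i\{K_h(X_i^+)-\hat f_H\}}{m\tau}.\tag{3}$$
Let $\mathcal E_U^{st}$ and $\mathcal E_N^{st}$ be the resulting errors.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and also $q|W|\le A$ and $qEW^2\ge1/A$. Then*
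$$\max_{\mathcal F_0}\mathcal E_N^{st}\ge c\rho(m)-C\tau,\qquad \max_{\mathcal F_0}\mathcal E_U^{st}\ge c\,n^{-2/(2L+5)}.$$

The proof is in Appendix B.3. Studentizing does not remove the obstruction because the variance still enters through the ratio of bias to standard deviation.

### 3.2 The exact rates

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $A$ is a sufficiently large constant. Take infima over all schemes of size $m$ that satisfy Assumption 3. Uniformly in $m\ge n$,*
$$\inf\,\sup_{\mathcal F}\mathcal E_U\ \asymp\ n^{-2/(2L+5)}+(1-n/m)\,n^{-1/(2L+1)},\tag{4}$$
$$\inf\,\sup_{\mathcal F}\mathcal E_N\ \asymp\ \rho(m)+\rho_*+\tau .\tag{5}$$
*Put $m_*=n^{1+(L'-2)/(2L+2L'+1)}$. If $L'\le L(2L+1)$, normalized schemes can attain the minimax rate if and only if $m\gtrsim m_*$.*

*If $L'\le2L$ and $Cn\le m\le m_*$, the order in (5) is attained by weights of the original form $H(\varepsilon)/g(\varepsilon)$, with a fixed kernel $H$ and a proposal $g$ that depends only on $m/n$.*

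The proof is in Appendix B.4.

**Remark 3.** The proposal in the last statement is deliberately very small near the origin. Its rare draws there carry large weights and supply nearly all of the bootstrap variance, while hardly being displaced. The many other draws supply the mean.

### 3.3 Comparison of the schemes

In the worst case over $\mathcal F$, and within Assumption 3, we have the following.

- Unnormalized weights from a fixed higher order kernel are polynomially worse than the ordinary smoothed bootstrap, whatever $g$ and $m$ are.
- Normalized weights with $\int H^2/g$ bounded cannot beat the order of the ordinary smoothed bootstrap. This includes $g\propto|H|$.
- Normalized weights with a well chosen law improve steadily as $m$ grows, until the error reaches $\rho_*+\tau$.

Table 1: Some of the resulting orders.

| $(L,L')$ | Unnormalized, fixed signed kernel (lower bound) | Best scheme with $m=O(n)$ | Minimax rate | Resample size $m_*$ |
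|---|---|---|---|---|
| $(2,4)$ | $n^{-1/5}$ | $n^{-2/9}$ | $n^{-4/13}$ | $n^{15/13}$ |
| $(4,4)$ | $n^{-1/9}$ | $n^{-2/13}$ | $n^{-4/17}$ | $n^{19/17}$ |
| $(4,8)$ | $n^{-1/9}$ | $n^{-2/13}$ | $n^{-8/25}$ | $n^{31/25}$ |

## 4 Conclusions

Signed weights give the bootstrap mean the accuracy of a higher order kernel, as shown in [12]. Under Assumption 3, the bootstrap distribution benefits only if the weights are normalized and the resample is much larger than the sample. Equations (4) and (5) give the exact exchange rate.

These results concern the distribution at one point. They do not address coverage error or confidence bands. Nor do they restrict methods whose weights depend on the data, or methods that recentre the bootstrap by a separate bias estimate.

## A Means and variances

Let $f\in\mathcal F$ and suppose Assumptions 1 and 3 hold. Write $E^*$ for expectation given the data, $P_n\psi=n^{-1}\sum_i\psi(X_i)$ and $P\psi=\int\psi f$. For $|y|\le1/2$ let
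$$B(y)=\int K(u)\{f(y+hu)-f(y)\}\,du .$$
The mean and variance of $T$ are
$$\beta=B(0)/\tau,\qquad v=hPK_h^2-h(PK_h)^2 .$$
We have $|\beta|\le C$ and $c\le v\le C$. The summands of $T$ are bounded by $C\tau$.

Put $\nu=qEW^2$ and $\nu_2=qE[W^2Z^2]$, and define
$$\begin{aligned}\psi_0(x)&=H_n(-x), & \psi_1(x)&=E[WK_h(x+Z)],\\ \psi_2(x)&=qhE[W^2K_h(x+Z)^2],\qquad & \psi_3(x)&=qE[W^2K_h(x+Z)].\end{aligned}$$
By Assumption 3, each $\psi_j$ is supported in $[-1,1]$, with $|\psi_j|\le C/h$ and $\int|\psi_j|\le C$. Hence
$$|P\psi_j|\le C,\qquad \operatorname{Var}(P_n\psi_j)\le C\tau^2.\tag{6}$$

Let $S_U=T_U^+$ and $S_N=(\tilde f^+-\delta\hat f_H)/\tau$, so that $T_N^+=S_N/\delta$. Given the data, each is a constant plus a sum of the $m$ i.i.d. terms in (3), which are bounded by $C\tau q|W_i|$. Both have conditional mean
$$\hat\beta=P_n(\psi_1-\psi_0)/\tau,\qquad\text{with}\qquad E\hat\beta=E[WB(-Z)]/\tau.\tag{7}$$
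Here $\tau\hat\beta$ is the bias estimator $\hat B^+$ of [12]. The summands of $\hat\beta$ are bounded by $C\tau$, and $\operatorname{Var}\hat\beta\le C$.

Since $1/(m\tau^2)=qh$, the conditional variances are
$$\begin{aligned}v_U^*&=P_n\psi_2-qh(P_n\psi_1)^2,\\ v_N^*&=P_n\psi_2+h\big\{\nu(P_n\psi_0)^2-2P_n\psi_0\,P_n\psi_3-q(P_n\psi_1-P_n\psi_0)^2\big\}.\end{aligned}\tag{8}$$
We omit the subscript when an argument covers both cases. Let $\bar v$ be (8) with $P$ in place of $P_n$. By (6), $|\bar v|\le C$ and
$$E|v^*-\bar v-(P_n-P)\psi_2|\le Ch\tau,\qquad E|v^*-\bar v|\le C\tau.\tag{9}$$

Let $\Omega$ be the event that $|(P_n-P)\psi_j|\le R(K)/(32A)$ for all four $j$. Then $\Pr(\Omega^c)\le C\tau^2$, and $v^*\le C$ on $\Omega$. Finally,
$$E^*|\delta-1|\le(EW^2/m)^{1/2}\le(A/n)^{1/2}=o(\tau).\tag{10}$$

## B Proofs

### B.1 From distributions to moments

Write $\|Y\|_\wedge=E\min(1,|Y|)$. A normal approximation would be too crude for Theorem 1, since the bootstrap summands may be of order one. We use the following lemma instead.

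**Lemma 1.** *Fix $\Lambda\ge1$. For $j=1,2$, let $S_j$ equal a constant $y_j$ plus a sum of $n_j\ge n$ independent copies of a centred variable $\xi_j$, and let $v_j=\operatorname{Var}S_j$. Suppose that $|\xi_1|,v_1,v_2,|y_2|\le\Lambda$ and $|\xi_2|\le\eta\le1$. Let $D_j$ be any random variable defined jointly with $S_j$. Then*
$$\min(1,|y_1-y_2|+|v_1-v_2|)\le C_\Lambda\Big\{d\Big(\frac{S_1}{D_1},\frac{S_2}{D_2}\Big)+\sum_{j=1}^2\|D_j-1\|_\wedge+\eta^2+\frac1n\Big\}.$$

*Proof.* Constants here depend only on $\Lambda$. Suppose first that $|y_1|\ge C_1$, a large constant. By Chebyshev's inequality, each of the events $|S_1|\ge C_1/2$ and $|S_2|\le C_1/8$ has probability at least $0.9$. When $|D_j-1|\le1/2$, they imply $|S_1/D_1|\ge C_1/3$ and $|S_2/D_2|\le C_1/4$ respectively. So the expression in braces is at least $0.4$, and the claim holds.

Now let $|y_1|<C_1$. Put $\kappa_j=n_jE\xi_j^3$, $\lambda=n_1E\xi_1^4$ and
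$$\Delta=|y_1-y_2|+|v_1-v_2|+|\kappa_1-\kappa_2|+\lambda\le C .$$
For bounded $z$ we have $(1+z/n_j)^{n_j}=e^z+O(1/n)$. Hence, for $|t|\le2$, the characteristic function of $S_j$ is $e^{\Psi_j(t)}+O(\eta^2+1/n)$, where
$$\Psi_1(t)=iy_1t+n_1E(e^{it\xi_1}-1),\qquad \Psi_2(t)=iy_2t-v_2t^2/2-i\kappa_2t^3/6 .$$
Let $\Gamma=\Psi_1-\Psi_2$. Taylor's theorem gives $|\Gamma|+|\Gamma'|\le C\Delta$ on $[-2,2]$. It also shows that $\Gamma$ differs by at most $\Lambda\lambda|t|^5/120$ from the polynomial
$$i(y_1-y_2)t-(v_1-v_2)t^2/2-i(\kappa_1-\kappa_2)t^3/6+\lambda t^4/24 .$$
By equivalence of norms on quartics, for $t_0\le1$ this polynomial has supremum at least $c_0t_0^4\Delta$ on $[-t_0,t_0]$, with $c_0$ absolute. Taking $t_0$ small gives $\sup_{[-1,1]}|\Gamma|\ge c\Delta$.

Decrease $c$ so that $c\Delta\le1$. As $\Gamma(0)=0$, there is $t_1\in[-1,1]$ with $|\Gamma(t_1)|=c\Delta$. Consider $F=e^{\Psi_1}-e^{\Psi_2}=e^{\Psi_2}(e^\Gamma-1)$. Since $|e^z-1|\ge|z|/4$ for $|z|\le1$, we have $|F(t_1)|\ge c'\Delta$. Also $|F'|\le C\Delta$ on $[-2,2]$.

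Take a smooth probability density $\chi$ supported in a small fixed neighbourhood of $0$, and put $u(x)=\int e^{itx}\chi(t-t_1)\,dt$. The two bounds on $F$ give
$$|Eu(S_1)-Eu(S_2)|\ge c'\Delta/2-C(\eta^2+1/n).$$
On the other hand, $|u|\le1$ and $|u'(x)|\le C/(1+x^2)$. Therefore
$$|u(S_j/D_j)-u(S_j)|\le C\min(1,|D_j-1|),$$
and integration by parts gives $|Eu(S_1/D_1)-Eu(S_2/D_2)|\le C\,d(S_1/D_1,S_2/D_2)$. Combining these three inequalities proves the lemma. ∎

**Lemma 2.** *Let $Y$ be a sum of independent variables, each within $\eta$ of its mean, and let $\sigma^2=\operatorname{Var}Y$. For every real $y$,*
$$\min(1,\sigma+|EY-y|)\le C(\|Y-y\|_\wedge+\eta).$$

*Proof.* Suppose $\sigma>\eta$, and let $Y'$ be an independent copy of $Y$. Then $Y-Y'$ has second moment $2\sigma^2$ and fourth moment at most $12\sigma^4+8\eta^2\sigma^2\le20\sigma^4$. The Paley–Zygmund inequality gives $\Pr(|Y-Y'|\ge\sigma)\ge1/20$, so $\Pr(|Y-y|\ge\sigma/2)\ge1/40$.

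Thus in all cases $\min(1,\sigma)\le80\|Y-y\|_\wedge+\eta$. Finally, $\min(1,|EY-y|)\le\|Y-y\|_\wedge+\min(1,\sigma)$. ∎

### B.2 Proof of Theorem 1 and Corollary 1

The next lemma contains the conflict between the mean and the variance.

**Lemma 3.** *Let $\eta\ge\tau$. Suppose that $|\bar v-v|\le\eta$ and $\operatorname{Var}\hat\beta\le\eta^2$ for every $f\in\mathcal F_0$. Then:*

*(a) $|\nu-1|+\nu_2\le C\eta$;*

*(b) in the unnormalized case, $(1-q)h\le C\eta$;*

*(c) $\rho(m)\le C\eta$.*

*Proof.* (a) If $f=\theta p$ on $[-1,1]$, then (8) shows that
$$\bar v-v=\theta\,\ell(p)+\theta^2Q(p),\qquad \ell(p)=\int(\psi_2-hK_h^2)\,p,$$
where $Q(p)$ does not depend on $\theta$. The two values of $\theta$ give $|\ell(p_j)|+|Q(p_j)|\le C\eta$.

The functional $\ell$ is linear, $1=(p_1+p_2)/4$ and $x^2=p_3-p_1$. So the following are both $O(\eta)$:
$$\ell(1)=R(K)(\nu-1),\qquad \ell(x^2)=R(K)\nu_2+h^2(\nu-1)\int u^2K(u)^2du .$$
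The second identity uses that $K$ is even. This proves (a).

(b) Here $Q(p)=h\{(\int K_hp)^2-q(\int\psi_1p)^2\}$. Put $y=\mu_Lh^L+E[WZ^L]$. For $p_1$ and $p_2$ the first integral equals $2\pm\mu_Lh^L$ and the second equals $2\pm y$. Hence
$$Q(p_1)+Q(p_2)=2h\{4(1-q)+\mu_L^2h^{2L}-qy^2\}.$$
Since $|Z|\le1$, part (a) gives $qy^2\le2\mu_L^2h^{2L}+2\nu_2\le C\eta$. This proves (b).

(c) Define
$$a=(nq^2)^{-1/(2L+5)},\qquad\text{so that}\qquad \rho(m)=qa^2=(na^{2L+1})^{-1/2}.\tag{11}$$
We may assume $\rho(m)\ge\tau$. Then $a^{2L+1}\le h$, so $a\le1$. Also $a\ge n^{-1/(2L+5)}\ge2h$.

Fix a smooth function $\varphi$ supported in $[-1,1]$, with $\int\varphi=0$ and $\varphi(x)=x^L$ on $[-1/2,1/2]$. Put $\varphi_a(x)=\varphi(x/a)$ and
$$G(y)=\int K(u)\{\varphi_a(y+hu)-\varphi_a(y)\}\,du .$$
Then $G(0)=\mu_L(h/a)^L$, and $|G'|\le Ch^La^{-L-1}$ by Taylor's theorem. Moreover,
$$I:=\int(\psi_1-\psi_0)\varphi_a=E[WG(-Z)].$$
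Using $EW=1$, the bound $E|WZ|\le(\nu_2/q)^{1/2}$ and part (a), we get
$$|I-G(0)|\le C\Big(\frac ha\Big)^L\frac{E|WZ|}{a}\le C\Big(\frac ha\Big)^L\Big(\frac{\eta}{\rho(m)}\Big)^{1/2}.$$
So either $\eta\ge c\rho(m)$, or $|I|\ge|\mu_L|(h/a)^L/2$.

In the second case take any $f\in\mathcal F_0$ and $X\sim f$. The variable $\varphi_a(X)/f(X)$ has mean zero and variance at most $Ca$. Its covariance with $(\psi_1-\psi_0)(X)$ is $I$. By the Cauchy–Schwarz inequality,
$$\eta^2\ge\operatorname{Var}\hat\beta=h\operatorname{Var}\{(\psi_1-\psi_0)(X)\}\ge \frac{chI^2}{a}\ge c\Big(\frac ha\Big)^{2L+1}\ge c\rho(m)^2 .\qquad∎$$

*Proof of Theorem 1.* Let $\epsilon$ be the left side of (1) or (2), and let $f\in\mathcal F_0$. On $\Omega$, apply Lemma 1 conditionally on the data, with $S_2=T$ and $D_2=1$. Take $(S_1,D_1)$ to be $(S_N,\delta)$ or $(S_U,1)$ respectively. The summands of $S_1$ are bounded by Assumption 3(iii). Taking expectations and using (10) gives
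$$\big\||\hat\beta-\beta|+|v^*-v|\big\|_\wedge\le C\epsilon+o(\tau).\tag{12}$$
Since $|\bar v-v|$ is bounded, (9) and (12) give $|\bar v-v|\le C(\epsilon+\tau)$. Since $\operatorname{Var}\hat\beta$ is bounded, Lemma 2 and (12) give $(\operatorname{Var}\hat\beta)^{1/2}\le C(\epsilon+\tau)$. Thus Lemma 3 applies with $\eta=C(\epsilon+\tau)$.

We next show that $\epsilon\ge c\tau$. We may assume $\epsilon\le\tau$. Lemma 3(a) then gives $\nu\ge3/4$ and $\nu_2\le C\tau\le Ch^2$. By Markov's inequality, $qE[W^21\{|Z|\le C_2h\}]\ge1/2$ for a constant $C_2$. Therefore
$$\int_{|x|\le(C_2+1)h}\psi_2\ge R(K)/2 .$$
The Cauchy–Schwarz inequality gives $P\psi_2^2\ge c/h$. As $P\psi_2\le C$, it follows that $\operatorname{Var}(P_n\psi_2)\ge c\tau^2$.

By (9) and (12), the constant $y=P\psi_2-\bar v+v$ satisfies $\|P_n\psi_2-y\|_\wedge\le C\epsilon+o(\tau)$. The summands of $P_n\psi_2$ are $O(\tau^2)$. Lemma 2 therefore yields $c\tau\le C\epsilon+o(\tau)$, as claimed.

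Consequently Lemma 3 applies with $\eta=C\epsilon$. This proves (1). For (2) it remains to note that
$$\rho(m)+(1-q)h\ge c\,n^{-2/(2L+5)}.\tag{13}$$
The first term suffices if $q\ge1/2$. The second suffices otherwise, because $1/(2L+1)<2/(2L+5)$. ∎

*Proof of Corollary 1.* Note that $EW^2\ge1$. If $qEW^2<1/2$, then (1) bounds the error below by a constant. Otherwise substitute $q\ge1/(2EW^2)$ into $\rho(m)$.

For the second claim, $EW^2\ge(E|W|)^2\ge w^2$. Hence $|qEW^2-1|+w^2(1-q)\ge w^2-1$, and (2) applies. ∎

### B.3 Proof of Theorem 2

Let $\epsilon$ be the maximal studentized error over $\mathcal F_0$, and let $f\in\mathcal F_0$. Since $P\psi_2\ge\nu R(K)/16\ge R(K)/(16A)$, we have $\bar v\ge c$, and $v^*\ge c$ on $\Omega$. All the summands in (3) are now $O(\tau)$.

Write $\xi_i$ for the centred bootstrap summands. The squared standard error is $\hat v=\sum_i\xi_i^2-m\bar\xi^{\,2}$. On $\Omega$,
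$$E^*|\hat v-v^*|\le(mE^*\xi_1^4)^{1/2}+v^*/m\le C\tau .$$
The same calculation applies to the standard error of $T$.

Apply Lemma 1 to $S/\sqrt{v^*}$ and $T/\sqrt v$. Take $D_j$ to be the ratio of standard error to standard deviation, multiplying $D_1$ by $\delta$ in the normalized case. By the last display and (10), $\|D_j-1\|_\wedge\le C\tau$. Hence
$$E\Big[1_\Omega\min\Big(1,\Big|\frac{\hat\beta}{\sqrt{v^*}}-\frac{\beta}{\sqrt v}\Big|\Big)\Big]\le C(\epsilon+\tau).$$
With (9), this gives $\|\hat\beta-\beta\sqrt{\bar v/v}\|_\wedge\le C(\epsilon+\tau)$.

On $[-1,1]$, $f$ is a polynomial of degree exactly $L$. So $B$ is constant, $E\hat\beta=\beta$ by (7), and $|\beta|\ge c$. Lemma 2 now gives
$$(\operatorname{Var}\hat\beta)^{1/2}+|1-\sqrt{\bar v/v}|\le C(\epsilon+\tau),$$
where the minimum with $1$ has been dropped because the left side is bounded. Thus Lemma 3 applies with $\eta=C(\epsilon+\tau)$. Part (c) proves the first claim. Parts (b) and (c), together with (13) and $\tau=o(n^{-2/(2L+5)})$, prove the second. ∎

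### B.4 Proof of Theorem 3

The lower bounds follow from Theorem 1 and Proposition 1. For the upper bounds, call $H$ a *pilot of order $k$* if it is an even kernel of order $k$, supported in $[-1,1]$ and $L$ times continuously differentiable on $\mathbb R$.

**Lemma 4.** *Let $H$ be a pilot of order $k\le L'$, and let $h\le b\le1/2$. Suppose a scheme satisfies Assumption 3 with $H_n=H_b$, $\nu=1$, $E[W^2Z]=0$ and $q|W|\le\omega$, where $\omega\ge1$. Put*
$$r=\nu_2+b^k+(nb^{2L+1})^{-1/2}+\omega\tau .$$
*Then $\sup_{\mathcal F}\mathcal E_N\le Cr$ and $\sup_{\mathcal F}\mathcal E_U\le C\{r+(1-q)h\}$.*

*Proof.* We may assume $\omega\tau\le1/2$. On $[-1/2,1/2]$ we have $|B^{(k)}|\le Ch^L$, so (7) gives $|E\hat\beta-\beta|\le Cb^k$. The function $\psi_1-\psi_0=K_h*H_b-H_b$ is supported in $[-2b,2b]$ and bounded by $Ch^Lb^{-L-1}$. Hence $\operatorname{Var}\hat\beta\le C(h/b)^{2L+1}$, and
$$E|\hat\beta-\beta|\le C\{b^k+(nb^{2L+1})^{-1/2}\}.\tag{14}$$
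These are the orders found in [12, Theorem 2].

Since $\nu=1$ and $E[W^2Z]=0$, a second order Taylor expansion in $Z$ gives
$$P\psi_2=hPK_h^2+O(\nu_2),\qquad P\psi_3=PK_h+O(\nu_2).$$
Both $P\psi_0$ and $P\psi_1$ equal $PK_h+O(b^k+\tau)$. Substituting into (8) and using (9), we obtain
$$E|v_N^*-v|\le Cr,\qquad E|v_U^*-v|\le C\{r+(1-q)h\}.\tag{15}$$

Let $\mathcal N$ be the normal law with mean $\beta$ and variance $v$. The Berry–Esseen theorem gives $d(T,\mathcal N)\le C\tau$. When $v^*\ge v/2$, it also gives
$$d(S,\mathcal N)\le C\{\omega\tau+|\hat\beta-\beta|+|v^*-v|\}.$$
This inequality is trivial when $v^*<v/2$. With (14) and (15), it proves the bound for $\mathcal E_U$.

For the normalized case, $\delta$ has variance at most $1/n$ and summands bounded by $\omega/n$. Put $t=\omega\tau$. Bernstein's inequality gives $\Pr(|\delta-1|>t)\le2e^{-c/h}\le\tau$. When $|\delta-1|\le t$,
$$S_N\le y-t|y|\ \Longrightarrow\ S_N/\delta\le y\ \Longrightarrow\ S_N\le y+t|y| .$$
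The law $\mathcal N$ gives mass at most $Ct$ to $[y-t|y|,\,y+t|y|]$, uniformly in $y$. Hence $d(T_N^+,\mathcal N)\le d(S_N,\mathcal N)+C\omega\tau$, which completes the proof. ∎

We apply the lemma to three schemes. In each, $E[W^2Z]=0$ by symmetry, and $b/h\to\infty$ ensures Assumption 3(ii).

*Scheme 1: a nonnegative pilot.* Let $H\ge0$ be a pilot of order $2$, and let $b=n^{-1/(2L+5)}$. Take $Z\sim H_b$. Independently, take $W=1/q$ with probability $q$, and $W=0$ otherwise. For $m=n$ this is the ordinary smoothed bootstrap.

Here $\nu=\omega=E|W|=1$ and $\nu_2\le b^2$, so $r\le Cn^{-2/(2L+5)}$. This proves (4). It also proves (5) when $m/n$ is bounded.

*Scheme 2: large resamples.* Let $H$ be a pilot of order $L'$, put $w=\int|H|$, and suppose $q\le1/(2w^2)$. With $a$ as in (11), let
$$b=\min\{a,\ n^{-1/(2L+2L'+1)}\}.$$
Choose $(W,Z)$ as follows.

- With probability $1/2$, draw $\varepsilon\sim|H|/w$, and set $Z=b\varepsilon$ and $W=2w\operatorname{sgn}H(\varepsilon)$.
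- With probability $q(1-2qw^2)$, set $Z=0$ and $W=\pm1/q$ with a fair random sign. This component is modelled on the wild bootstrap [10].
- Otherwise set $W=Z=0$.

Then $H_n=H_b$, $\nu=1$ and $E|W|\le w+1$, and we may take $\omega=1$. Moreover,
$$\nu_2\le2w^2qb^2\le C\rho(m),\qquad b^{L'}\le\rho_*,\qquad (nb^{2L+1})^{-1/2}=\max\{\rho(m),\rho_*\}.$$
This proves (5). The claim about $m_*$ follows because $\rho(m_*)=\rho_*$, and $\tau\le C\rho_*$ when $L'\le L(2L+1)$.

*Scheme 3: weights of the form $H/g$.* Take $H$, $w$ and $b$ as in Scheme 2, with $H(0)\ne0$, and let $q$ be smaller than a suitable constant. Put $\alpha=\int_{|u|\le\sqrt q}|H|$, so that $c\sqrt q\le\alpha<w$. By continuity there is $\gamma\in(0,1/2)$ with
$$\frac{\alpha^2}{\gamma}+\frac{(w-\alpha)^2}{1-\gamma}=\frac1q .$$
Define the density
$$g(u)=\begin{cases}\gamma|H(u)|/\alpha,&|u|\le\sqrt q,\\ (1-\gamma)|H(u)|/(w-\alpha),&|u|>\sqrt q.\end{cases}$$
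Let $\varepsilon\sim g$, $Z=b\varepsilon$ and $W=H(\varepsilon)/g(\varepsilon)$. Then $H_n=H_b$, $E|W|=w$ and $\nu=1$.

On the central interval $q|W|=q\alpha/\gamma\le1/\alpha$, and elsewhere $|W|\le2w$. So we may take $\omega=Cq^{-1/2}$, and $\nu_2\le(1+2w^2)qb^2\le C\rho(m)$. For $m\le m_*$, the bound $\omega\tau\le C\rho_*$ holds provided
$$\frac{3L'-2}{2(2L+2L'+1)}\le\frac{L}{2L+1}.$$
This is equivalent to $L'(2L+3)\le4L^2+6L+2$, which holds when $L'\le2L$. In particular $\omega\tau\to0$, so Assumption 3(iii) is satisfied. Lemma 4 gives the last claim of the theorem. ∎

### B.5 Proof of Proposition 1

Let $b=n^{-1/(2L+2L'+1)}$.

*Lower bound.* We use the two-point method [9, Chapter 2]. Take a density $f_0$ equal to $1/8$ on $[-1,1]$, and let
$$f_1(x)=f_0(x)+c_0b^{L+L'}\varphi(x/b),$$
with $\varphi$ as in Lemma 3. For small $c_0$, both densities lie in $\mathcal F$. Their $\chi^2$ divergence is at most $Cc_0^2/n$, so the laws of the two samples are within total variation distance $1/2$.

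The two means of $T$ differ by $c_0|\mu_L|b^{L'}h^L/\tau\asymp\rho_*$. Since $\tau^2=o(\rho_*)$, Lemma 1 shows that the two laws of $T$ are at Kolmogorov distance at least $c\rho_*$. By the triangle inequality, the two risks of any estimator sum to at least half of this distance.

*Upper bound.* Let $H$ be a pilot of order $L'$, and put $\check f(y)=n^{-1}\sum_iH_b(y-X_i)$. By Chebyshev's inequality, outside an event of probability $O(1/(nb))$, we have $|\check f(0)-f(0)|\le1/32$ and at most $(4M+1)nb$ observations lie in $[-2b,2b]$. Then $|\check f(y)-\check f(0)|\le Ch/b\to0$ for $|y|\le h$. So $\check f$ is positive and bounded on $[-h,h]$, and its restriction to that interval extends to a probability density.

Draw $n$ points from this extension and form the analogue of $T$, centred at $\check f(0)$. On the exceptional event use any law. The conditional mean is $\hat\beta$, which satisfies (14) with $k=L'$. The conditional variance is
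$$h\int K_h^2\check f-h\Big(\int K_h\check f\Big)^2.$$
Outside the exceptional event, its expected distance from $v$ is at most
$$C\sup_{|y|\le h}E|\check f(y)-f(y)|\le C\{b^{L'}+(nb)^{-1/2}\}\le C\rho_* .$$
The Berry–Esseen argument in Lemma 4 now gives an error of at most $C(\rho_*+\tau)$. ∎
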